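\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\H}{{\sf H}}
\renewcommand{\S}{{\sf S}}
\newcommand{\N}{{\sf N}}
\newcommand{\cN}{{\sf \overline{N}}}
\newcommand{\K}{{\sf K}}
\newcommand{\E}{{\sf E}}
\newcommand{\F}{{\sf F}}
\newcommand{\V}{{\sf V}}
\newcommand{\ts}[1]{[\![#1]\!]}
\newcommand{\gap}{\mathrm{gap}}

\title{How Happy Are You?\\ The Logic of Degrees of Happiness and Sadness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article axiomatizes happiness and sadness modalities with nonnegative real degrees, whose utilitarian semantics Azimipour and Naumov defined without a proof system. The axioms are sound and complete for finite models with real utilities, and strongly complete if non-Archimedean utilities are allowed. With real utilities and a positive degree in the language, even countably many infinitary rule instances cannot give strong completeness. For rational degrees, satisfiability is EXPTIME-complete with two or more agents and NP-complete with one. It also follows that the original logic without degrees is complete for finite models, and strongly complete for countable models, in which preferences are linear orders.
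\end{abstract}

\section{Introduction}

An artificial agent that predicts what people will do needs to know how strong their emotions are. A box of tea and a trip abroad can both make a person happy, but not equally so. Logicians have studied both the conditions that trigger an emotion and its strength. Adam, Herzig, and Longin formalize the theory of Ortony, Clore, and Collins in modal logic~\cite{ahl09,occ88}. Lorini and Schwarzentruber treat counterfactual emotions~\cite{ls11}. Lang, van der Torre, and Weydert measure desires by differences in utility~\cite{lvw02}. Lorini expresses the intensity of hope and fear through graded beliefs and goals~\cite{l11}. Van Benthem, Girard, and Roy study comparisons between all worlds of one proposition and all worlds of another~\cite{bgr09}. De Lima, Lorini, Perrotin, and Schwarzentruber axiomatize attraction and repulsion~\cite{llps24}.

The work closest to ours is that of Azimipour and Naumov~\cite{an21}. For them, an agent is happy about a nontrivial statement when she knows it and prefers every world where it holds to every world where it fails. For sadness, the preference is reversed. Their main theorem is a sound and strongly complete axiomatization for preferences given by strict partial orders. In Section~11 of the same article they define, following~\cite{lvw02}, a richer utilitarian semantics. There an emotion has degree $d\ge 0$ if the two groups of worlds are at least $d$ apart in utility. They give no axioms for this semantics, and we are not aware of a later axiomatization. They also do not address finite models or decidability.

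In this article we extend their theorem to the utilitarian language, with any nonempty set $D$ of nonnegative real degrees.
\begin{enumerate}
\item A finite list of axiom schemata is sound and complete for real utilities. A consistent formula with $n$ subformulae has a model with at most $2^{n+1}$ worlds (Theorems~\ref{soundness} and~\ref{completeness}).
\item The system is strongly complete if utilities may lie in an ordered field extending the reals. For real utilities it is strongly complete exactly when $D=\{0\}$. For any other $D$, adding countably many instances of infinitary rules does not help (Theorems~\ref{limit} and~\ref{strong}).
\item The case $D=\{1\}$ yields the theorem of~\cite{an21} in a stronger form. Preferences can be taken to be linear orders, and a single consistent formula has a finite model (Theorem~\ref{linear}).
\item For rational degrees, satisfiability is EXPTIME-complete with at least two agents. It is NP-complete for one agent, and also for any number of agents if neither the knowledge modality nor degree zero is used (Theorem~\ref{complexity}).
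\end{enumerate}

The main difficulty is degree zero. With preferences, or with positive degrees, the statements that an agent can be happy about are linearly ordered by implication, and the proof in~\cite{an21} is built on that order. With degree zero they are not. Two incomparable statements force a region of constant utility, and such regions merge along arbitrarily long chains. The intermediate regions may be ones about which the agent has no emotion, because she never knows whether she is in them. We show that a single axiom about two such statements accounts for all chains (Lemma~\ref{key}).

The next three sections give the models, the language, and an example. Section~\ref{limit section} proves the negative result. Sections~\ref{axioms section} and~\ref{soundness section} present the axioms and their soundness. Completeness occupies Sections~\ref{canonical section} to~\ref{finite section}, and complexity is the subject of Section~\ref{complexity section}.

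\section{Epistemic Models with Utilities}

Fix a nonempty countable set $\mathcal A$ of agents, propositional variables $p_0,p_1,\dots$, and a nonempty set $D\subseteq[0,\infty)$ of degrees. The following models are those of~\cite[Section 11]{an21}.

\begin{definition}
An epistemic model with utilities, or simply a model, consists of a set $W$ of worlds, an equivalence relation $\sim_a$ on $W$ and a function $u_a:W\to\mathbb R$ for each agent $a$, and a set $\pi(p)\subseteq W$ for each variable $p$. In a generalized model, the functions $u_a$ take values in some ordered field extending $\mathbb R$.
\end{definition}

\begin{definition}
A set $A\subseteq W$ is a $d$-cut for agent $a$ if $u_a(v)+d\le u_a(v')$ whenever $v\in W\setminus A$ and $v'\in A$.
\end{definition}

We say that two sets \emph{cross} if neither is included in the other.

\section{Syntax and Semantics}

The language $\Phi_D$ has the grammar
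$$
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\K_a\phi\;|\;\H^d_a\phi\;|\;\S^d_a\phi\qquad(a\in\mathcal A,\ d\in D).
$$
Here $\N$ is the universal modality, $\K_a$ is knowledge, and $\H_a^d$ and $\S_a^d$ are happiness and sadness of degree $d$. The other Boolean connectives are abbreviations, and $\cN\phi$ is $\neg\N\neg\phi$. The letter $\E$ stands for either $\H$ or $\S$. Formulae of the form $\E^d_a\phi$ are called \emph{emotional}.

\begin{definition}\label{sat}
In a model or a generalized model, the relation $w\Vdash\phi$ and the truth set $\ts\phi=\{w\in W\mid w\Vdash\phi\}$ are defined recursively. We put $\ts p=\pi(p)$, read the Boolean connectives classically, and let
\begin{enumerate}
\item $w\Vdash\N\phi$ iff $\ts\phi=W$,
\item $w\Vdash\K_a\phi$ iff the $\sim_a$-class of $w$ is included in $\ts\phi$,
\item $w\Vdash\H^d_a\phi$ iff (a) $w\Vdash\K_a\phi$, (b) $\ts\phi$ is a $d$-cut for $a$, and (c) $\ts\phi\ne W$,
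\item $w\Vdash\S^d_a\phi$ iff (a) $w\Vdash\K_a\phi$, (b) $W\setminus\ts\phi$ is a $d$-cut for $a$, and (c) $\ts\phi\ne W$.
\end{enumerate}
\end{definition}

Only condition (a) depends on $w$. Unless we say otherwise, validity and satisfiability refer to models with real utilities.

The main theorem of~\cite{an21} concerns a language without degrees, which we identify with $\Phi_{\{1\}}$. Its \emph{models with preferences} have a strict partial order $\prec_a$ in place of each function $u_a$. Its semantics is Definition~\ref{sat} with $v\prec_a v'$ in place of $u_a(v)+1\le u_a(v')$.

\section{Raffle Scenario}

Ann and Ben share a raffle ticket and value the prizes as in Table~\ref{raffle}. Ann, agent $a$, opens the envelope and learns the prize. Ben, agent $b$, sees only the color of the envelope. In this section $D=[0,\infty)$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
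world & $w_0$ & $w_1$ & $w_2$ & $w_3$\\ \midrule
prize & none & tea & coffee & trip\\
utility & 0 & 2 & 2 & 7\\
envelope & white & white & red & red\\
\bottomrule
\end{tabular}
\caption{Raffle Scenario.}\label{raffle}
\end{table}

\begin{proposition}
$w_3\Vdash\H^d_a(\mathrm{trip})$ iff $d\le 5$.
\end{proposition}
\begin{proof}
Conditions (a) and (c) hold, and $\{w_3\}$ is a $d$-cut iff $2+d\le 7$.
\end{proof}

\begin{proposition}\label{incomparable}
$w_3\Vdash\H^0_a(\mathrm{tea}\vee\mathrm{trip})\wedge\H^0_a(\mathrm{coffee}\vee\mathrm{trip})$.
\end{proposition}
\begin{proof}
Conditions (a) and (c) hold. For each of the sets $\{w_1,w_3\}$ and $\{w_2,w_3\}$, the least utility inside and the greatest utility outside both equal $2$.
\end{proof}

Thus, in degree zero an agent can be happy about two statements whose truth sets cross. Ben has the same cuts as Ann, but not every cut shows in his emotions.

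\begin{proposition}
In no world does Ben have an emotion, of any degree, about $\mathrm{tea}\vee\mathrm{trip}$ or about its negation.
\end{proposition}
\begin{proof}
Each of his classes $\{w_0,w_1\}$ and $\{w_2,w_3\}$ meets both $\{w_1,w_3\}$ and its complement. Hence, condition (a) fails everywhere.
\end{proof}

\section{Limits of Real-Valued Utilities}\label{limit section}

Logics with real parameters are often not compact. In probability logic, strong completeness can be restored by countably many infinitary rules~\cite{kmp13}, through an argument that rests on the Baire category theorem. We use the same theorem to show that this remedy is not available here.

A \emph{rule} is a single pair $(Y,\psi)$ of a set of premises and a conclusion, so a schema counts as the set of its instances. The rule is \emph{sound} if $\psi$ holds in every world of every model in which all of $Y$ holds. A set $X$ is \emph{closed} under the rule if $Y\subseteq X$ implies $\psi\in X$. The theorems of a sound system are sound rules with no premises.

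\begin{theorem}\label{limit}
Suppose that $D$ contains a degree $d>0$. Let $R$ be a set of sound rules, only countably many of which have infinitely many premises. Then some unsatisfiable set $X\subseteq\Phi_D$ is closed under $R$ and does not contain $p_0\wedge\neg p_0$. Hence, $R$ is not strongly complete for real utilities.
\end{theorem}
\begin{proof}
For each sequence $x\in\{0,1\}^{\mathbb N}$ with finitely many ones, define a model with worlds $\mathbb N\cup\{\infty\}$. Every relation $\sim_a$ is equality, and $\pi(p_n)=\{m\mid m>n\}$. All agents have the utility $u(m)=\sum_{n<m}c_n$, where $c_n=d$ if $x_n=1$ and $c_n=d/2^{n+1}$ otherwise. Let $X_x$ be the set of formulae true at $\infty$.

Suppose that $\phi$ uses only $p_0,\dots,p_{k-1}$. Consider the blocks $\{0\},\dots,\{k-1\}$ and $\{m\mid m\ge k\}$. Because $u$ is strictly increasing, a nonempty proper union of blocks is an $e$-cut iff it equals $\{m\mid m>n\}$ for some $n<k$ with $c_n\ge e$. By induction on $\phi$, the set $\ts\phi$ is a union of blocks and depends only on $x_0,\dots,x_{k-1}$. We can therefore define $X_x$ for an arbitrary $x\in\{0,1\}^{\mathbb N}$: let $\phi\in X_x$ iff $\phi\in X_y$, where $y=(x_0,\dots,x_{k-1},0,0,\dots)$. Each set $\{x\mid\phi\in X_x\}$ is clopen in the Cantor space.

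Every $X_x$ omits $p_0\wedge\neg p_0$. It is also closed under all sound rules with finitely many premises, since one $k$ serves for all formulae of such a rule. For any sound rule $(Y,\psi)$, the set of $x$ such that $Y\not\subseteq X_x$ or $\psi\in X_x$ is open. It is dense because it contains all sequences with finitely many ones. The sequences with infinitely many ones form a countable intersection of dense open sets as well. By the Baire category theorem, there is an $x$ with infinitely many ones such that $X_x$ is closed under $R$.

Let $n_0<n_1<\dots$ be the positions of these ones, and fix an agent $a$. For every $j$, the set $X_x$ contains $\H^d_ap_{n_j}$ and $\cN(p_{n_j}\wedge\neg p_{n_{j+1}})$. Suppose that $X_x$ holds at a world $w$ of some model, and choose $v_j\Vdash p_{n_j}\wedge\neg p_{n_{j+1}}$. The $d$-cut $\ts{p_{n_{j+1}}}$ contains $v_{j+1}$ and $w$ but not $v_j$. Thus, $u_a(v_0)+jd\le u_a(v_j)<u_a(w)$ for all $j$, which is impossible in $\mathbb R$.
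\end{proof}

\section{Axioms of Graded Emotions}\label{axioms section}

We use two abbreviations:
\begin{align*}
\F^d_a\phi&\;=\;\cN\H^d_a\phi\vee\cN\S^d_a\neg\phi,\\
\V_a\phi&\;=\;\cN\phi\wedge\cN\neg\phi\wedge(\cN\K_a\phi\vee\cN\K_a\neg\phi).
\end{align*}
The first says that some emotion of agent $a$ shows her to \emph{favor} $\phi$ with degree $d$. The second says that $\phi$ is nontrivial and that she knows its truth value in some world. The axioms are the propositional tautologies and the following formulae, where $d,e\in D$.

\begin{enumerate}
\item Truth: $\N\phi\to\phi$,\; $\K_a\phi\to\phi$,\; $\E^d_a\phi\to\phi$.
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$, where $\Box$ is $\N$ or $\K_a$.
\item Negative Introspection: $\neg\Box\phi\to\Box\neg\Box\phi$, where $\Box$ is $\N$ or $\K_a$.
\item Knowledge of Necessity: $\N\phi\to\K_a\phi$.
\item Emotional Introspection: $\E^d_a\phi\to\K_a\E^d_a\phi$.
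\item Counterfactual: $\E^d_a\phi\to\neg\N\phi$.
\item Emotional Predictability:\\
$\cN\H^d_a\phi\vee\cN\S^d_a\neg\phi\to(\K_a\phi\to\H^d_a\phi)$,\\
$\cN\H^d_a\neg\phi\vee\cN\S^d_a\phi\to(\K_a\phi\to\S^d_a\phi)$.
\item Substitution: $\N(\phi\leftrightarrow\psi)\to(\E^d_a\phi\to\E^d_a\psi)$.
\item Coherence, where $d+e>0$:\\
$\cN\E^d_a\phi\wedge\cN\E^e_a\psi\to\N(\phi\to\psi)\vee\N(\psi\to\phi)$,\\
$\cN\H^d_a\phi\wedge\cN\S^e_a\psi\to\N(\phi\to\neg\psi)\vee\N(\neg\psi\to\phi)$.
\item Monotonicity, where $e\le d$: $\E^d_a\phi\to\E^e_a\phi$.
\item Indifference, if $0\in D$:
\begin{multline*}
\F^0_a\phi\wedge\F^0_a\psi\wedge\cN(\phi\wedge\neg\psi)\wedge\cN(\psi\wedge\neg\phi)\\
\wedge\N(\phi\wedge\psi\to\chi)\wedge\N(\chi\to\phi\vee\psi)\wedge\V_a\chi\to\F^0_a\chi.
\end{multline*}
\end{enumerate}

Axioms 1--9 are graded versions of axioms from~\cite{an21}. Proposition~\ref{incomparable} shows why Coherence needs its side condition. The Indifference axiom covers the excluded case. An agent who favors two incomparable statements is indifferent among the worlds where exactly one of them holds. Hence, she favors, with degree zero, everything between their conjunction and their disjunction, as far as her emotions can show it.

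We write $\vdash\phi$ if $\phi$ is derivable from the axioms by Modus Ponens and by Necessitation, which infers $\N\phi$ from $\phi$. We write $X\vdash\phi$ if $\phi$ follows from $X$ and such theorems by Modus Ponens alone. A set is consistent if no contradiction follows from it in this sense. For $D=\{1\}$, our system is that of~\cite{an21} without its Emotional Consistency axiom $\H_a\phi\to\neg\S_a\phi$.

\section{Soundness}\label{soundness section}

The two lemmas below concern an arbitrary generalized model.

\begin{lemma}\label{F semantics}
$w\Vdash\F^d_a\phi$ iff $w\Vdash\V_a\phi$ and $\ts\phi$ is a $d$-cut for $a$.
\end{lemma}
\begin{proof}
Formula $\cN\H^d_a\phi$ says that $\ts\phi$ is a $d$-cut, differs from $W$, and includes a $\sim_a$-class. Formula $\cN\S^d_a\neg\phi$ says that $\ts\phi$ is a $d$-cut, is nonempty, and is disjoint from a $\sim_a$-class. Their disjunction is the stated condition.
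\end{proof}

\begin{lemma}\label{crossing cuts}
If a $d$-cut $A$ and an $e$-cut $B$ for agent $a$ cross, where $d,e\ge0$, then $d=e=0$ and every set $C$ with $A\cap B\subseteq C\subseteq A\cup B$ is a $0$-cut for $a$.
\end{lemma}
\begin{proof}
For all $x\in A\setminus B$ and $y\in B\setminus A$, we have $u_a(y)+d\le u_a(x)$ and $u_a(x)+e\le u_a(y)$. Such $x$ and $y$ exist. Thus, $d=e=0$ and $u_a$ has a single value $c$ on the symmetric difference of $A$ and $B$. Comparison with $y$ gives $u_a\ge c$ on $A\cap B$, and comparison with $x$ gives $u_a\le c$ outside $A\cup B$. Therefore, $u_a\ge c$ on $C$ and $u_a\le c$ outside $C$.
\end{proof}

\begin{theorem}\label{soundness}
If $X\vdash\phi$, then $\phi$ holds in every world of a generalized model in which all of $X$ holds.
\end{theorem}
\begin{proof}
The rules and axioms 1--4, 6, 8, and 10 are immediate from Definition~\ref{sat}. Emotional Introspection holds because condition (a) is constant on each $\sim_a$-class, while (b) and (c) do not depend on the world. In each Predictability axiom, either disjunct of the antecedent gives conditions (b) and (c) of the conclusion, and $\K_a\phi$ is condition (a). Coherence follows from Lemma~\ref{crossing cuts}, since two sets cross iff their complements do. Indifference follows from Lemmas~\ref{F semantics} and~\ref{crossing cuts}.
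\end{proof}

When $0\in D$, Indifference does not follow from the other axioms. To see this, take worlds $1,2,3$ with each $\sim_a$ being equality. Reinterpret ``$A$ is a $d$-cut'' as ``$d=0$ and $A$ is $\{1\}$ or $\{2\}$''. Axioms 1--10 and the rules remain sound. Indifference fails for formulae with truth sets $\{1\}$, $\{2\}$, and $\{1,2\}$.

\section{Canonical Model}\label{canonical section}

Fix a maximal consistent set $X_0$. Let $W$ consist of the maximal consistent sets that include $\{\phi\mid\N\phi\in X_0\}$. Put $w\sim_a v$ if $\{\phi\mid\K_a\phi\in w\}\subseteq v$. A set of the form $\|\phi\|=\{w\in W\mid\phi\in w\}$ is called \emph{definable}. For $A\subseteq W$, let $\Box_aA$ be the union of the $\sim_a$-classes included in $A$.

The following facts use only axioms 1--4 and are standard; see~\cite{brv01} or~\cite[Sections 13, 14.1, and 14.2]{an21}. If $D$ is uncountable, Lindenbaum's lemma is obtained from Zorn's lemma.

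\begin{lemma}\label{standard}
$X_0\in W$, each $\sim_a$ is an equivalence relation, and $\|\cdot\|$ respects the Boolean connectives. Moreover, $\N\phi\in w$ iff $\|\phi\|=W$, and $\|\K_a\phi\|=\Box_a\|\phi\|$. \qed
\end{lemma}

By Theorem~\ref{limit}, we cannot in general put real utilities on $W$ itself. Instead, we record which sets ought to be cuts.

\begin{definition}
$\mathcal F^d_a=\{\|\phi\| : \|\H^d_a\phi\|\ne\emptyset\}\cup\{W\setminus\|\phi\| : \|\S^d_a\phi\|\ne\emptyset\}$.
\end{definition}

For a given agent $a$, call a set $A\subseteq W$ \emph{high} if it includes a $\sim_a$-class, \emph{low} if it is disjoint from a $\sim_a$-class, and \emph{visible} if it is high or low. Supersets of high sets are high, and subsets of low sets are low.

\begin{definition}\label{saturated}
A family $\mathcal G$ of visible definable sets is saturated if, for any crossing $A,B\in\mathcal G$, it contains every visible definable $C$ with $A\cap B\subseteq C\subseteq A\cup B$.
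\end{definition}

\begin{lemma}\label{families}
For any agent $a$ and any $d,e\in D$:
\begin{enumerate}
\item $\|\H^d_a\phi\|$ equals $\|\K_a\phi\|$ if $\|\phi\|\in\mathcal F^d_a$ and is empty otherwise;
\item $\|\S^d_a\phi\|$ equals $\|\K_a\phi\|$ if $W\setminus\|\phi\|\in\mathcal F^d_a$ and is empty otherwise;
\item the members of $\mathcal F^d_a$ are visible and differ from $\emptyset$ and $W$;
\item if $e\le d$, then $\mathcal F^d_a\subseteq\mathcal F^e_a$;
\item if $d+e>0$, then no member of $\mathcal F^d_a$ crosses a member of $\mathcal F^e_a$;
\item if $0\in D$, then $\mathcal F^0_a\cup\{\emptyset,W\}$ is saturated.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{standard} throughout. By Emotional Introspection and Truth,
\begin{equation}\label{E in K}
\|\E^d_a\phi\|\subseteq\Box_a\|\E^d_a\phi\|\subseteq\Box_a\|\phi\|=\|\K_a\phi\|.
\end{equation}
By Substitution, $\|\E^d_a\phi\|$ depends only on $\|\phi\|$. Hence, for any world $w$,
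\begin{align}
\|\phi\|\in\mathcal F^d_a&\quad\text{iff}\quad\F^d_a\phi\in w,\label{F char}\\
W\setminus\|\phi\|\in\mathcal F^d_a&\quad\text{iff}\quad(\cN\H^d_a\neg\phi\vee\cN\S^d_a\phi)\in w.\label{F dual}
\end{align}
The ``otherwise'' parts of items 1 and 2 hold by the definition of $\mathcal F^d_a$. The other parts follow from (\ref{E in K})--(\ref{F dual}) and Predictability.

If $\|\E^d_a\phi\|\ne\emptyset$, then $\|\phi\|$ is high by (\ref{E in K}) and differs from $W$ by the Counterfactual axiom. This gives item 3. Item 4 is Monotonicity. For item 5, use the first Coherence axiom if both members arise from the same emotion, and the second if they do not. Finally, $\V_a\chi\in w$ iff $\|\chi\|$ is visible and differs from $\emptyset$ and $W$. The sets $\emptyset$ and $W$ are visible and cross nothing. Thus, item 6 follows from (\ref{F char}) and Indifference.
\end{proof}

\section{Properties of the Canonical Model}

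\subsection{Connected Families}

A nonempty finite family $\Gamma$ of sets is \emph{connected} if the graph that joins its crossing members is connected. We put $I_\Gamma=\bigcap\Gamma$ and $U_\Gamma=\bigcup\Gamma$. Any finite family splits into connected \emph{components}. Fulkerson and Gross use a similar decomposition, into overlap components, in their study of interval graphs~\cite{fg65}. The next lemma holds for subsets of any set.

\begin{lemma}\label{components}
\begin{enumerate}
\item If a set $E$ crosses no member of a connected family $\Gamma$, then $E\subseteq I_\Gamma$ or $U_\Gamma\subseteq E$.
\item If $\Gamma$ and $\Delta$ are distinct components of a finite family, then $U_\Delta\subseteq I_\Gamma$ or $U_\Gamma\subseteq I_\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A,B\in\Gamma$ cross and $A\subseteq E$, then $E\not\subseteq B$, so $B\subseteq E$. By connectedness, either all members of $\Gamma$ are included in $E$ or none is. In the latter case they all include $E$. This proves item 1.

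By item 1, each $A\in\Delta$ satisfies $A\subseteq I_\Gamma$ or $U_\Gamma\subseteq A$. If $A,B\in\Delta$ cross and $A\subseteq I_\Gamma$, then $U_\Gamma\not\subseteq B$, so $B\subseteq I_\Gamma$. Item 2 follows by connectedness of $\Delta$.
\end{proof}

\subsection{Properties of Saturated Families}

In this subsection we fix an agent $a$ and a saturated family $\mathcal G$. By $\langle A,B\rangle$ we denote the family of definable sets $C$ with $A\subseteq C\subseteq B$. Our goal is to extend Definition~\ref{saturated} from crossing pairs to connected families. The obstacle is that the sets arising in a direct induction need not be visible.

Two observations will be used repeatedly. First,
\begin{equation}\label{lattice}
\text{if $A,B\in\mathcal G$, then each of $A\cup B$ and $A\cap B$ that is visible belongs to $\mathcal G$.}
\end{equation}
Indeed, either $A$ and $B$ cross, or their union and intersection are among $A$ and $B$. Second, the complements of the members of $\mathcal G$ also form a saturated family. Complementation preserves crossing and exchanges high and low sets. We refer to this as \emph{duality}.

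\begin{lemma}\label{up}
Let $\Gamma\subseteq\mathcal G$ be connected and let $A\in\Gamma$. If $A$ is high, then $\langle A,U_\Gamma\rangle\subseteq\mathcal G$. If $A$ is low, then $\langle I_\Gamma,A\rangle\subseteq\mathcal G$.
\end{lemma}
\begin{proof}
By duality, it suffices to treat a high $A$. All supersets of $A$ are then visible. We show that $\langle A,A\cup B\rangle\subseteq\mathcal G$ for each $B\in\Gamma$, by induction along paths from $A$. The case $B=A$ is trivial. Suppose that the statement holds for $B$ and that $B'\in\Gamma$ crosses $B$.

\noindent\emph{Case I:} $B'\subseteq A$. Then, $\langle A,A\cup B'\rangle=\{A\}$.

\noindent\emph{Case II:} $B'$ crosses $A$. Then, Definition~\ref{saturated} applies directly.

\noindent\emph{Case III:} $A\subsetneq B'$. The set $A'=A\cup(B\setminus B')$ is in $\mathcal G$ by the induction hypothesis. It crosses $B'$, because $A'\setminus B'=B\setminus B'$ and $B'\setminus A'=B'\setminus A$ are nonempty. Also, $A'\cap B'=A$. Thus, $\langle A,B'\rangle\subseteq\mathcal G$ by Definition~\ref{saturated}.

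Now any $C\in\langle A,U_\Gamma\rangle$ is the union, over $B\in\Gamma$, of the sets $A\cup(C\cap B)\in\mathcal G$. All partial unions are high, so $C\in\mathcal G$ by (\ref{lattice}).
\end{proof}

\begin{lemma}\label{mixed}
Let $\Gamma\subseteq\mathcal G$ be connected and have at least two members. If some member is high and some member is low, then every visible $C\in\langle I_\Gamma,U_\Gamma\rangle$ is in $\mathcal G$.
\end{lemma}
\begin{proof}
There are crossing $A,B\in\Gamma$ such that $A$ is high and $B$ is low. Indeed, if all members are high, take a low member and one of its neighbors. Otherwise, take an edge from a high member to one that is not high; the latter is low because it is visible.

Put $Z=B\setminus A$, $P=I_\Gamma\cup Z$, and $Q=U_\Gamma\setminus Z$. Then, $P\in\langle I_\Gamma,B\rangle$ and $Q\in\langle A,U_\Gamma\rangle$, so $P,Q\in\mathcal G$ by Lemma~\ref{up}. These sets cross, since $Z\subseteq P\setminus Q$ and $A\setminus B\subseteq Q\setminus P$. Their intersection is $I_\Gamma$ and their union is $U_\Gamma$. Hence, Definition~\ref{saturated} applies.
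\end{proof}

The remaining case uses the fact that knowledge partitions the worlds.

\begin{lemma}\label{key}
If $\Gamma\subseteq\mathcal G$ is connected, then every visible $C\in\langle I_\Gamma,U_\Gamma\rangle$ is in $\mathcal G$.
\end{lemma}
\begin{proof}
If $\Gamma$ has one member, then $C$ is that member. Otherwise, by Lemma~\ref{mixed} and duality, we may assume that all members of $\Gamma$ are high and none is low.

\noindent\emph{Case I:} $C$ is high. We have $C=\bigcap_{A\in\Gamma}(C\cup A)$, and each $C\cup A$ is in $\mathcal G$ by Lemma~\ref{up}. All partial intersections include $C$, so they are high. Thus, $C\in\mathcal G$ by (\ref{lattice}).

\noindent\emph{Case II:} $C$ is low. The set $R=\Box_a(W\setminus C)$ is nonempty and disjoint from $I_\Gamma$. Hence, some $A\in\Gamma$ does not include $R$. Then, $R'=R\setminus\Box_aA$ is a nonempty union of $\sim_a$-classes, and it is definable by Lemma~\ref{standard}. Put
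$$E=U_\Gamma\setminus R'.$$
Note that $C\subseteq E\subseteq U_\Gamma$. The set $E$ is low because it is disjoint from $R'$. It is also high, because it includes the nonempty union of classes $\Box_aA$. Thus, $E\in\mathcal G$ by Case I applied to $E$.

If $E\subseteq I_\Gamma$, then $C=E$ and we are done. The inclusion $U_\Gamma\subseteq E$ is impossible, since it would make all members of $\Gamma$ low. Otherwise, $E$ crosses a member of $\Gamma$ by Lemma~\ref{components}. Then, $\Gamma\cup\{E\}$ is connected, has the same intersection and union as $\Gamma$, and has both high and low members. Therefore, $C\in\mathcal G$ by Lemma~\ref{mixed}.
\end{proof}

\section{Finite Models}\label{finite section}

\subsection{Blueprints}

We now apply filtration~\cite{brv01}. Fix a formula $\phi_0$ with $n$ subformulae. Let $\Sigma$ consist of these subformulae and of $\K_a\psi$ for each emotional subformula $\E^d_a\psi$.

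Consider a set $T$ of subsets of $\Sigma$. Write $[\psi]=\{t\in T\mid\psi\in t\}$, and let $t\approx_a t'$ if $t$ and $t'$ contain the same formulae of the form $\K_a\psi$. For an emotional formula $\eta=\E^d_a\psi\in\Sigma$, put $d_\eta=d$. Put $C_\eta=[\psi]$ if $\E=\H$ and $C_\eta=T\setminus[\psi]$ if $\E=\S$. Call $\eta$
\begin{itemize}
\item \emph{active} if $[\eta]\ne\emptyset$,
\item \emph{blocked} if $[\eta]=\emptyset$ although $[\K_a\psi]\ne\emptyset$ and $[\psi]\ne T$.
\end{itemize}
A blocked formula is one that has to fail because of condition (b). Let $\mathcal P_a$ be the family of sets $C_\eta$ for the active formulae $\eta$ of agent $a$.

\begin{definition}\label{blueprint}
The set $T$ is a blueprint for $\phi_0$ if $[\phi_0]\ne\emptyset$ and the following conditions hold for formulae in $\Sigma$, where $\eta$ and $\zeta$ are emotional formulae of the same agent $a$.
\begin{enumerate}
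\item[B1.] $[\neg\psi]=T\setminus[\psi]$ and $[\psi\to\chi]=(T\setminus[\psi])\cup[\chi]$.
\item[B2.] $\N\psi\in t$ iff $[\psi]=T$.
\item[B3.] $\K_a\psi\in t$ iff $\psi\in t'$ for each $t'\in T$ with $t\approx_at'$.
\item[B4.] If $\eta=\E^d_a\psi$ is active, then $[\eta]=[\K_a\psi]$ and $[\psi]\ne T$.
\item[B5.] If $\eta$ and $\zeta$ are active and $d_\eta>0$, then $C_\eta$ and $C_\zeta$ do not cross.
\item[B6.] If $\eta$ is blocked, $\zeta$ is active, and $d_\eta\le d_\zeta$, then $C_\eta\ne C_\zeta$.
\item[B7.] If $\eta$ is blocked and $d_\eta=0$, then no component $\Gamma$ of $\mathcal P_a$ satisfies $I_\Gamma\subseteq C_\eta\subseteq U_\Gamma$.
\end{enumerate}
\end{definition}

By B3 and B4, the set $C_\eta$ is a nonempty proper subset of $T$ whenever $\eta$ is active or blocked. By B4, a member of $T$ is determined by the non-emotional formulae it contains. There are at most $n$ such formulae in $\Sigma$, so $|T|\le2^n$.

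\begin{lemma}\label{blueprint exists}
Every consistent formula $\phi_0$ has a blueprint.
\end{lemma}
\begin{proof}
Take a maximal consistent set $X_0$ containing $\phi_0$, and consider its canonical model. Let $f(w)=w\cap\Sigma$ and $T=f(W)$. Taking preimages under the surjection $f:W\to T$ commutes with Boolean operations and preserves and reflects inclusion. Also, $f^{-1}[\psi]=\|\psi\|$ for $\psi\in\Sigma$. Thus, $[\phi_0]\ne\emptyset$, B1, and B2 follow from Lemma~\ref{standard}.

For B3, if $\K_a\psi\in t\approx_at'$, then $\K_a\psi\in t'$, so $\psi\in t'$ by Truth. If $\K_a\psi\notin f(w)$, then $\psi\notin v$ for some $v\sim_aw$. Here $f(v)\approx_af(w)$, because each set $\|\K_a\chi\|$ is a union of $\sim_a$-classes.

If $\eta$ is an active formula of agent $a$, then $f^{-1}C_\eta\in\mathcal F_a^{d_\eta}$. Hence, B4 follows from items 1--3 of Lemma~\ref{families}, and B5 from item 5.

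Now let $\eta$ be blocked. By items 1 and 2 of Lemma~\ref{families},
\begin{equation}\label{not in F}
f^{-1}C_\eta\notin\mathcal F_a^{d_\eta}.
\end{equation}
With item 4, this gives B6. For B7, suppose that $d_\eta=0$ and $I_\Gamma\subseteq C_\eta\subseteq U_\Gamma$. By item 4, the preimages of the members of $\Gamma$ form a connected subfamily of $\mathcal F^0_a$. Because $\eta$ is blocked, the definable set $f^{-1}C_\eta$ is visible and differs from $\emptyset$ and $W$. By item 6 and Lemma~\ref{key}, it belongs to $\mathcal F^0_a$, contrary to (\ref{not in F}).
\end{proof}

\subsection{Construction of Utilities}

Our model will have two copies of each member of $T$. Giving the copies different utilities removes unwanted $0$-cuts. For a function $u:T\times\{0,1\}\to\mathbb R$ and a nonempty proper subset $C$ of $T$, put
$$
\gap(C)=\min\{u(t,i)\mid t\in C\}-\max\{u(t,i)\mid t\notin C\}.
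$$
Thus, $C\times\{0,1\}$ is a $d$-cut iff $\gap(C)\ge d$.

\begin{lemma}\label{utility}
Let $\mathcal P$ be a family of nonempty proper subsets of a finite nonempty set $T$, and let $\epsilon>0$. Let $g:\mathcal P\to[0,\infty)$ vanish on each member that crosses another member. Then there is a function $u:T\times\{0,1\}\to\mathbb R$ such that, for each nonempty proper subset $C$ of $T$,
\begin{enumerate}
\item if $C\in\mathcal P$, then $\gap(C)\ge g(C)$;
\item if $\gap(C)\ge0$, then $I_\Gamma\subseteq C\subseteq U_\Gamma$ for some component $\Gamma$ of $\mathcal P$;
\item if $\gap(C)>\epsilon$, then $C\in\mathcal P$ and $\gap(C)=g(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{components}, the sets $I_\Gamma$ and $U_\Gamma$ for all components $\Gamma$, together with $T$ and $\emptyset$, form a chain
$$T=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_{m+1}=\emptyset.$$
By the same lemma, $U_\Gamma$ and $I_\Gamma$ are consecutive in this chain whenever $\Gamma$ has more than one member.

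For $0\le j\le m$, let $r_j=0$ if $L_j=U_\Gamma$ and $L_{j+1}=I_\Gamma$ for some component $\Gamma$, and let $r_j=1$ otherwise. For $1\le j\le m$, let $h_j=\max(g(L_j),\epsilon)$ if $L_j\in\mathcal P$, and let $h_j=\epsilon$ otherwise. Put $b_0=0$ and $b_j=b_{j-1}+r_{j-1}+h_j$, and define
$$u(t,i)=b_j+i\,r_j\qquad\text{for }t\in L_j\setminus L_{j+1}.$$
Each nonempty proper subset $C$ of $T$ falls under one of three cases.

\noindent\emph{Case I:} $C=L_j$ with $1\le j\le m$. Then, $\gap(C)=h_j$.

\noindent\emph{Case II:} $L_{j+1}\subsetneq C\subsetneq L_j$. Then, $\gap(C)=b_j-(b_j+r_j)=-r_j$.

\noindent\emph{Case III:} $C$ crosses some $L_j$. Then, $u(t,0)<u(t',0)$ for $t\in C\setminus L_j$ and $t'\in L_j\setminus C$, so $\gap(C)<0$.

A member of $\mathcal P$ that is a component by itself falls under Case I, with $h_j\ge g(C)$. Any other member falls under Case II, with $r_j=0=g(C)$. This proves item 1. A nonnegative gap occurs only in Case I, where $C$ is some $I_\Gamma$ or $U_\Gamma$, and in Case II with $r_j=0$. This proves item 2. A gap greater than $\epsilon$ occurs only in Case I with $L_j\in\mathcal P$ and $h_j=g(L_j)$, which proves item 3.
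\end{proof}

\begin{definition}\label{MT}
Let $T$ be a blueprint, and choose $\epsilon>0$ below all positive degrees occurring in $\Sigma$. The model $M_T$ has worlds $T\times\{0,1\}$, with $(t,i)\sim_a(t',i')$ iff $t\approx_at'$, and $(t,i)\in\pi(p)$ iff $p\in t$. Its function $u_a$ is given by Lemma~\ref{utility} for the family $\mathcal P_a$ and
$$g(C)=\max\{d_\zeta\mid\zeta\text{ is an active formula of agent $a$ and }C_\zeta=C\}.$$
\end{definition}

The hypothesis of Lemma~\ref{utility} on $g$ is condition B5.

\subsection{Final Steps}

\begin{lemma}\label{truth}
In the model $M_T$, we have $(t,i)\Vdash\phi$ iff $\phi\in t$, for each $\phi\in\Sigma$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The non-emotional cases follow from Definition~\ref{MT} and B1--B3. Consider $\eta=\E^d_a\psi$. By the induction hypothesis and B3, condition (a) holds at $(t,i)$ iff $\K_a\psi\in t$. Condition (c) holds iff $[\psi]\ne T$. Condition (b) says that $C_\eta\times\{0,1\}$ is a $d$-cut for $a$. Gaps below refer to $u_a$.

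\noindent\emph{Case I:} $\eta$ is active. Then, (b) holds by item 1 of Lemma~\ref{utility}, and (c) holds by B4. Thus, $(t,i)\Vdash\eta$ iff $\K_a\psi\in t$. By B4, the latter is equivalent to $\eta\in t$.

\noindent\emph{Case II:} $\eta$ is blocked. We must show that $\eta$ holds nowhere, and it suffices to show that $\gap(C_\eta)<d$. If $d=0$, this follows from item 2 of Lemma~\ref{utility} and B7. If $d>0$ and $\gap(C_\eta)\ge d$, then $\gap(C_\eta)>\epsilon$. By item 3 of the same lemma, $C_\eta\in\mathcal P_a$ and $g(C_\eta)\ge d$, contrary to B6.

\noindent\emph{Case III:} $\eta$ is neither active nor blocked. Then, $[\eta]=\emptyset$, and either (c) fails or (a) fails in every world. Hence, $\eta$ holds nowhere.
\end{proof}

Lemmas~\ref{blueprint exists} and~\ref{truth}, with the bound $|T|\le2^n$, give the main result.

\begin{theorem}[completeness]\label{completeness}
Every consistent formula of $\Phi_D$ with $n$ subformulae holds in a world of a model with real utilities that has at most $2^{n+1}$ worlds. In particular, every valid formula is a theorem. \qed
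\end{theorem}

\begin{theorem}[strong completeness]\label{strong}
If $X\nvdash\phi$, then $X\cup\{\neg\phi\}$ holds in a world of a generalized model. If $D=\{0\}$, this can be a countable model with rational utilities. If $D\ne\{0\}$, the system is not strongly complete for real utilities.
\end{theorem}
\begin{proof}
By Theorem~\ref{completeness}, each finite subset of $X\cup\{\neg\phi\}$ is satisfiable. Definition~\ref{sat} translates each formula into a first-order formula with one free world variable, in a language with sorts for worlds and values. Add sentences saying that each $\sim_a$ is an equivalence relation and that the values form an ordered field satisfying the atomic diagram of $\mathbb R$. First-order compactness gives the required generalized model.

If $D=\{0\}$, the translation needs only the total preorders defined by $u_a(v)\le u_a(v')$, and its language is countable. Compactness and the L\"owenheim--Skolem theorem give a countable structure with total preorders. Each of these is induced by a function into $\mathbb Q$, because every countable linear order embeds into $\mathbb Q$. The last statement follows from Theorems~\ref{limit} and~\ref{soundness}.
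\end{proof}

We now return to the semantics with preferences.

\begin{theorem}\label{linear}
Let $D=\{1\}$. Every consistent formula with $n$ subformulae holds in a world of a model with preferences that has at most $2^{n+1}$ worlds and in which each $\prec_a$ is a linear order. Every consistent set holds in a world of a countable model with preferences in which each $\prec_a$ is a linear order.
\end{theorem}
\begin{proof}
Take a blueprint $T$ for the formula and consider $M_T$. By B5, all components of $\mathcal P_a$ are singletons. Thus, by items 1 and 2 of Lemma~\ref{utility}, each nonempty proper subset $C$ of $T$ has gap either at least $1$ or less than $0$.

Let $\prec_a$ be any strict linear order such that $u_a(v)<u_a(v')$ implies $v\prec_av'$. For every $C\subseteq T$, the set $C\times\{0,1\}$ is then a $1$-cut iff every world outside it precedes every world inside it. By Lemma~\ref{truth}, the truth sets of formulae in $\Sigma$ and their complements have this form. Hence, by induction, the two semantics agree on $\Sigma$. The second statement follows from the first by compactness and the L\"owenheim--Skolem theorem, as in Theorem~\ref{strong}.
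\end{proof}

The system of~\cite{an21} includes ours and is sound for models with preferences~\cite[Section 10]{an21}. Thus, Theorem~\ref{linear} implies its strong completeness and shows that the two systems have the same theorems.

Our proof also avoids a step of~\cite[Section 14.4]{an21} that does not work as written in the arXiv version. That step lists a countable totally preordered set of formulae as an increasing sequence of length at most $\omega$. No such list exists if the preorder has an infinite strictly descending chain. This happens when the maximal consistent set contains $\H_ap_n$ and $\cN(p_n\wedge\neg p_{n+1})$ for all $n$.

\section{Complexity}\label{complexity section}

In this section $D\subseteq\mathbb Q$, and degrees are written in binary. By Theorem~\ref{soundness} and Lemmas~\ref{blueprint exists} and~\ref{truth}, a formula is satisfiable iff it has a blueprint. The first algorithm adapts Pratt's elimination method~\cite{p79}.

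\begin{lemma}\label{exptime}
Satisfiability is in EXPTIME.
\end{lemma}
\begin{proof}
The \emph{profile} of $T$ lists, for all $\alpha,\beta\in\Sigma$, the patterns $t\cap\{\alpha,\beta\}$ with $t\in T$. For each of the $2^{O(n^2)}$ candidate profiles, start from all subsets of $\Sigma$ that respect the Boolean connectives and show only patterns allowed by the profile. Repeatedly delete any $t$ such that, for some $\K_a\psi\in\Sigma\setminus t$, every remaining $t'\approx_at$ contains $\psi$. Accept if the resulting set $T^*$ is a blueprint. This takes exponential time and accepts only satisfiable formulae.

Conversely, let $T$ be a blueprint and consider the run for its profile. By B1 and B3, all members of $T$ are present initially and none is deleted. Thus, $T\subseteq T^*$, and $T^*$ has the same profile as $T$. The profile determines which formulae are active or blocked, and all inclusions among the sets $C_\eta$. It also determines B2, B4, B5, B6, and the inclusions $[\K_a\psi]\subseteq[\psi]$. These inclusions and the deletion rule give B3 for $T^*$, and B1 holds by construction. For B7, note that the components arise from the same groups of formulae in $T$ and $T^*$. A member of $T$ that refutes $I_\Gamma\subseteq C_\eta$ or $C_\eta\subseteq U_\Gamma$ still does so in $T^*$. Therefore, $T^*$ is a blueprint.
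\end{proof}

\begin{lemma}\label{np}
Satisfiability is in NP for formulae that mention at most one agent, and for formulae that contain neither modality $\K$ nor degree $0$.
\end{lemma}
\begin{proof}
Let such a formula $\phi_0$, with $n$ subformulae, hold at a world $w$. We first find a model with $O(n^3)$ worlds.

For a formula of the second kind, begin by redefining each $\sim_a$: relate two worlds if they satisfy the same emotional subformulae of agent $a$. The new relation includes the old one. By induction, the truth sets of subformulae do not change. Indeed, if $\E^d_a\psi$ held at a world, then it held throughout its new class, and so did $\psi$. If condition (a) failed, then it still fails. Conditions (b) and (c) are not affected.

Suppose that agent $a$ has $n_a\ge1$ emotional subformulae. Those of the form $\H^d_a\psi$ that hold somewhere have nested sets $\ts\psi$ by Lemma~\ref{crossing cuts}. Hence, their own truth sets $\ts{\K_a\psi}$ are nested too. The same is true for sadness. Thus, the agent has at most $(n_a+1)^2\le 4n_a^2$ classes. The agents of $\phi_0$ have at most $4n^2$ classes in total.

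For a formula of either kind, now select $w$, a falsifying world for each subformula that has one, and a pair of witnesses for each emotional subformula whose condition (b) fails. Call a class \emph{relevant} if it belongs to an agent of $\phi_0$ and, for the first kind, contains one of these worlds. There are $O(n^2)$ relevant classes. For each relevant class and each subformula that is false somewhere in it, select one such world as well. Every class of a selected world for an agent of $\phi_0$ is relevant, and all needed witnesses have been kept. By induction, restriction to the $O(n^3)$ selected worlds preserves the truth of subformulae.

The algorithm guesses these worlds, the relations, and the truth sets of the subformulae. For each emotional subformula, it guesses either that (b) holds or a pair of worlds refuting (b). It checks the guesses against Definition~\ref{sat}. What remains is the feasibility of polynomially many strict and non-strict linear inequalities in the utilities, which is decidable in polynomial time.
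\end{proof}

For the lower bound we use a known result: satisfiability over all Kripke models, in the language with one modality $\Box$ and the universal modality $\mathsf A$, is EXPTIME-complete~\cite{h96}.

\begin{lemma}\label{hard}
If there are two distinct agents $a$ and $b$, then satisfiability is EXPTIME-hard. If in addition $0\in D$, it is EXPTIME-hard for formulae without $\K$.
\end{lemma}
\begin{proof}
Given a formula $\theta$ with $\Box$ and $\mathsf A$, take fresh variables $s$ and $q_\chi$ for its subformulae $\chi$. Put $\widehat p=p$, $\widehat{\neg\chi}=\neg q_\chi$, $\widehat{\chi\to\chi'}=q_\chi\to q_{\chi'}$, and
$$\widehat{\mathsf A\chi}=\N(s\to q_\chi),\qquad\widehat{\Box\chi}=\K_a(\neg s\to\K_b(s\to q_\chi)).$$
Let $\theta^*$ be $s\wedge q_\theta\wedge\bigwedge_\chi\N(s\to(q_\chi\leftrightarrow\widehat\chi))$.

From a model of $\theta^*$, form a Kripke model on $\ts s$. Let $y$ be a successor of $x$ if $x\sim_az\sim_by$ for some $z\notin\ts s$. By induction, $\chi$ holds in this Kripke model exactly where $q_\chi$ does. Thus, $\theta$ is satisfiable.

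Conversely, suppose that $\theta$ is satisfied in a Kripke model with states $V$ and relation $R$. Take as worlds the disjoint union of $V$, $R$, and $\{*\}$. The classes of $a$ are $\{*\}$ and, for each state, that state with its outgoing edges. The classes of $b$ are $\{*\}$ and, for each state, that state with its incoming edges. Keep the old variables on $V$, make $s$ true exactly on $V$, and make $q_\chi$ true at the states satisfying $\chi$. Let all utilities be zero. This model satisfies $\theta^*$.

If $0\in D$, write $\K'_c\xi$ for $\H^0_c\xi\vee\N\xi$. Replace $\K$ by $\K'$ in $\theta^*$, and add the conjunct $\cN\K'_c\xi$ for each resulting formula $\K'_c\xi$. The size stays polynomial, because $\K$ is nested at most twice. In any model of $\cN\K'_c\xi$, formulae $\K'_c\xi$ and $\K_c\xi$ are equivalent: either $\N\xi$ holds, or Predictability applies. Hence, the new formula implies $\theta^*$. In the model built above, $\K'$ coincides with $\K$ because the utilities are constant, and the world $*$ witnesses all added conjuncts.
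\end{proof}

Every fragment in Lemma~\ref{np} includes propositional logic, so we obtain the following.

\begin{theorem}\label{complexity}
Let $D\subseteq\mathbb Q$. With one agent, satisfiability in $\Phi_D$ is NP-complete. With at least two agents it is EXPTIME-complete, and its restriction to formulae without $\K$ is NP-complete if $0\notin D$ and EXPTIME-complete if $0\in D$. \qed
\end{theorem}

By Theorem~\ref{linear} and the soundness of both semantics, the case $D=\{1\}$ also gives the complexity of the logic of~\cite{an21}.

\section{Conclusion}

We have axiomatized the utilitarian semantics of happiness and sadness and determined when the axiomatization is strongly complete. For rational degrees, we have also determined the complexity of satisfiability. Positive degrees need only the Monotonicity axiom beyond the qualitative principles, but they rule out strong completeness over the reals. Degree zero alone allows strong completeness, but it needs the Indifference axiom.

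We have not treated a language that combines degree zero with the qualitative modalities read through strict inequality of utilities. There, the failure of a strict inequality can force two regions of constant utility to merge. Another open direction, suggested in~\cite{an21}, is to replace knowledge by belief.

\end{document}
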